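# The approximation threshold of the maximization version of the k-level uncapacitated facility location problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization version of the $k$-level uncapacitated facility location problem, with arbitrary profits and the usual shifted objective. We give a randomized algorithm whose guarantee exceeds $1/2$ for every fixed $k\ge2$ and equals $\frac12+(1+o(1))\frac{\ln k}{4k}$ as $k\to\infty$. Using the recent Unique Games Theorem, we prove that both terms are best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same premises, a second algorithm comes arbitrarily close to the best guarantee for each fixed $k$, and the threshold becomes $\frac12+\exp(-(\ln k)^{1/2+o(1)})$ when all clients share one network of links and the profit of a route depends only on the client and the first facility.

**Key words:** approximation algorithms, randomized rounding, hardness of approximation, facility location

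**AMS Subject Classifications:** 68W25, 68W20, 68Q17, 90B80

## 1 Introduction

In the $k$-level uncapacitated facility location problem ($k$-level UFLP), a set $F$ of facilities is partitioned into levels $F_1,\dots,F_k$. Opening facility $i$ costs $f_i\ge0$. A *path* consists of one facility from each level, and serving a client $j\in D$ along the path $p$ yields a profit $c_{jp}$. We look for a set $S\subseteq F$ that meets every level and maximizes

$$C(S)=\sum_{j\in D}\max_{p\subseteq S}c_{jp}-\sum_{i\in S}f_i .$$

Let $C^*$ be the optimum. Since $C$ can be negative, solutions are measured from the reference value $C_R=\sum_j\min_p c_{jp}-\sum_{i\in F} f_i$. A randomized polynomial time algorithm has *guarantee* $\rho$ if its output satisfies

$$\mathbf E\,C(S)-C_R\ge\rho\,(C^*-C_R).$$

In statements about running time, $k$ is fixed. Asymptotic notation refers to $k\to\infty$.

This measure goes back to Cornuejols, Fisher and Nemhauser [4], who obtained $1-1/e$ for one level. Ageev and Sviridenko [1] raised this to $0.828$ by way of a satisfiability problem. Bumb [3] carried their reduction over to two levels and obtained $0.47$ by independent rounding. The new difficulty there is that paths overlap, so the events that they are open are dependent. Zhang and Ye [14] then obtained $1/2$ for any number of levels. We know of no published improvement on their bound and of no proof that it is tight.

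In this paper we determine by how much $1/2$ can be exceeded. In Section 3 we prove a sharp inequality that handles arbitrary overlaps between paths. It gives a guarantee above $1/2$ for every $k\ge2$, and for large $k$ the guarantee

$$\frac12+\frac{\ln k-\ln\ln k-o(1)}{4k}.$$

In Section 4 we prove that it is NP-hard to exceed

$$\frac12+\frac{\ln k+4\ln\ln k+O(1)}{4k}.$$

In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the constant of Zhang and Ye is the best one valid for all $k$. In Section 5 we show that, for each fixed $k$, semidefinite programming attains the hardness threshold up to any $\varepsilon>0$. We do not obtain a closed formula for that threshold.

The hard instances of Section 4 give each client its own profitable paths. In Sections 6 and 7 we consider *network instances*. Here a set of links between consecutive levels is given, and a *route* is a path that uses only links. Client $j$ earns $c_{ji}\ge0$ on each route starting at $i\in F_1$, and $0$ on paths that are not routes. The limit is again $1/2$, but it is approached much more slowly. The best possible excess over $1/2$ lies between

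$$\exp\big(-O(\sqrt{\ln k\,\ln\ln k})\big)\qquad\text{and}\qquad\exp\big(-\Omega(\sqrt{\ln k})\big),$$

where the upper bound again assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

All our hardness results are reductions from Unique Games. They rely on Khot's conjecture [7], which is proved in the 2026 preprint [10]. The guarantees of the algorithms do not depend on it.

## 2 Approximation preserving reductions between k-level UFLP and a satisfiability problem

We use the reductions of [1, 3], written for $k$ levels. A *clause* is a nonempty set $H_l$ of paths with a weight $w_l\ge0$. A set $S$ *satisfies* the clause if $p\subseteq S$ for some $p\in H_l$. The satisfiability problem is to maximize, over all $S\subseteq F$,

$$\operatorname{Val}(S)=\sum_{l:\ S\text{ satisfies }H_l}w_l+\sum_{i\notin S}f_i. \tag{1}$$

Let $c^0<c^1<\dots$ be the distinct profits of a client $j$. For each $a\ge1$, introduce the clause $\{p:c_{jp}\ge c^a\}$ with weight $c^a-c^{a-1}$. Then $\operatorname{Val}(S)=C(S)-C_R$ whenever $S$ meets every level.

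The requirement that $S$ meet every level causes no loss. For each path $p$, set the costs on $p$ to zero, run an algorithm for (1), and add $p$ to its output. Return the best set found. The modified objective satisfies $\operatorname{Val}'(S)\le\operatorname{Val}(S\cup p)$. If $p$ lies in an optimal solution $S^*$ of the $k$-level UFLP, then also $\operatorname{Val}'(S^*)=C^*-C_R$. Hence the guarantee is preserved.

Conversely, given an instance of (1), add one new facility of cost zero to each level. For each clause create a client with profit $w_l$ on $H_l$ and $0$ on all other paths. Every client then has minimum profit zero, and the new facilities make any solution feasible at no cost. It therefore suffices to study (1).

In a network instance, each clause consists of all routes starting in some set $T\subseteq F_1$. Both reductions respect this form.

## 3 An approximation algorithm with guarantee above 1/2

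We begin with the inequality on which the rounding rests. When all $y_i$ are equal, it follows from Finner's generalization of Hölder's inequality [5]; see Pelekis, Ramon and Wang [11]. As in Finner's proof, we apply Hölder's inequality to one variable at a time. Unequal values are handled by taking the variables in increasing order of $y_i$.

**Lemma 1** *Let $H$ be a family of $k$-element subsets of $F$. Let $x_p,y_i\ge0$ satisfy $\sum_{p\in H:\,i\in p}x_p\le y_i$ for all $i$. Put each $i$ in $S$ independently with probability $\pi_i=(1-e^{-y_i})^{1/k}$. Then*

$$\operatorname{Prob}(\text{no }p\in H\text{ is contained in }S)\le\exp\Big(-\sum_{p\in H}x_p\Big).$$

**Proof**

For $y>0$ and $a=0,\dots,k$ define

$$b_a(y)=\big(1-(1-e^{-y})^{a/k}\big)^{1/y}.$$

We claim that $b_a$ is nondecreasing. This is clear for $b_0=0$ and $b_k=1/e$. Otherwise put $\gamma=a/k$, $z=1-e^{-y}$ and $\chi(y)=-\ln(1-z^\gamma)$. Differentiation gives

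$$\frac{\gamma}{\chi'(y)}=1-\frac{1-z^{1-\gamma}}{1-z}.$$

The last fraction is the slope over $[z,1]$ of a concave function, so it decreases with $z$. Thus $\chi$ is concave, and $\chi(0)=0$. Hence $\chi(y)/y$ is nonincreasing, and the claim follows from $b_a(y)=e^{-\chi(y)/y}$.

Discard the sets with $x_p=0$ and the elements with $y_i=0$. Number the remaining elements so that $y_1\le\dots\le y_n$, and put $y_0=y_1$. For $0\le i\le n$ let $a_i(p)=|p\cap\{1,\dots,i\}|$ and

$$G_i(p)=\begin{cases}b_{a_i(p)}(y_i)&\text{if }p\setminus\{1,\dots,i\}\subseteq S,\\ 1&\text{otherwise,}\end{cases}\qquad \Phi_i=\mathbf E\prod_pG_i(p)^{x_p}.$$

The two sides of the desired inequality are $\Phi_0$ and $\Phi_n$. We show that $\Phi_{i-1}\le\Phi_i$.

Let $G'(p)$ be obtained from $G_{i-1}(p)$ by replacing $y_{i-1}$ with $y_i$. By the claim, $G'(p)\ge G_{i-1}(p)$. Condition on $S\cap\{i+1,\dots,n\}$. If $i\notin p$, then $G'(p)=G_i(p)$ is constant. If $i\in p$, then

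$$\mathbf E\big[G'(p)^{y_i}\big]=G_i(p)^{y_i}.$$

Indeed, both sides equal $1$ if a later element of $p$ is missing from $S$. Otherwise, with $a=a_{i-1}(p)$, the left side is $1-\pi_i+\pi_i(1-\pi_i^a)=1-\pi_i^{a+1}$, as required.

The numbers $x_p/y_i$ with $i\in p$ sum to at most $1$. Hölder's inequality therefore gives

$$\mathbf E\prod_{p\ni i}G'(p)^{x_p}\le\prod_{p\ni i}\big(\mathbf E[G'(p)^{y_i}]\big)^{x_p/y_i}=\prod_{p\ni i}G_i(p)^{x_p}.$$

Multiplying by the constant factors and removing the conditioning proves $\Phi_{i-1}\le\Phi_i$. ■

Equality holds when the sets are disjoint and $y_i=x_p$ for all $i\in p$.

### The Algorithm

Solve the following relaxation of (1), and denote its optimum by $C_{LP}$:

$$\begin{aligned}\max\quad&\sum_lw_lt_l+\sum_if_i(1-y_i)\\ \text{s.t.}\quad& t_l=\sum_{p\in H_l}x_{lp}\le1&&\text{for all }l,\\ &\sum_{p\in H_l:\ i\in p}x_{lp}\le y_i&&\text{for all }l,i,\\ &x_{lp}\ge0,\quad 0\le y_i\le1 .\end{aligned} \tag{2}$$

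A set $S$ gives a solution of value $\operatorname{Val}(S)$ by selecting one open path in each satisfied clause. So $C_{LP}$ is at least the optimum of (1).

Choose $\lambda>0$, put $\theta=1-e^{-\lambda}$, and choose $\beta$ such that

$$\theta(1+\beta)\ge1,\qquad (1-e^{-\lambda y})^{1/k}\le\theta(\beta+y)\quad\text{for }0\le y\le1. \tag{3}$$

Let $\alpha=1/(\theta(1+\beta))$. With probability $1-\alpha$, return the empty set. Otherwise open each facility $i$ independently with probability $(1-e^{-\lambda y_i})^{1/k}$. We ignore the exponentially small error caused by rounding these probabilities to rationals.

**Theorem 1** *The expected value of the algorithm is at least $C_{LP}/(1+\beta)$. Suitable parameters give the guarantee $0.678$ for $k=2$. For every $k\ge3$ they give the guarantee*

$$\left(1+\Big(\frac{\ln k}{k-1}\Big)^{1/(k-1)}\right)^{-1}>\frac12,$$

*which equals $\frac12+\frac{\ln k-\ln\ln k-o(1)}{4k}$.*

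**Proof**

Apply Lemma 1 to $\lambda x$ and $\lambda y$. By concavity, clause $l$ is satisfied with probability at least

$$\alpha(1-e^{-\lambda t_l})\ge\alpha\theta t_l=\frac{t_l}{1+\beta}.$$

By (3), facility $i$ is closed with probability at least $1-\alpha\theta(\beta+y_i)=(1-y_i)/(1+\beta)$. The first assertion follows. It remains to choose the parameters.

Case 1. $k\ge3$. Take $\lambda=\ln k$ and $\beta=(\lambda/(k-1))^{1/(k-1)}$. Then $\theta=1-1/k\ge2/3$ and $1/2<e^{-1/e}\le\beta<1$, so $\theta(1+\beta)\ge1$. The arithmetic–geometric mean inequality for $y$ and $k-1$ copies of $\beta/(k-1)$ gives

$$\theta(\beta+y)\ge(\lambda y)^{1/k}\ge(1-e^{-\lambda y})^{1/k}.$$

The asymptotic formula follows from $\beta=1-(\ln k-\ln\ln k+o(1))/k$.

Case 2. $k=2$. Take $\lambda=7/4$, so that $\theta=0.8262\ldots$. The function $\sqrt{1-e^{-\lambda y}}/\theta-y$ is concave. At $y=0.294$ its value is below $0.4736$ and its derivative lies in $(-0.002,0)$. The tangent at this point shows that (3) holds with $\beta=0.4745$. ■

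## 4 A matching upper bound

A *unique game* consists of a bipartite graph and a permutation $\pi_{uv}$ of $[R]=\{1,\dots,R\}$ for each edge $(u,v)$. A labeling $L$ satisfies the edge if $L(v)=\pi_{uv}(L(u))$. The *value* of the game is the largest fraction of edges satisfied by one labeling. The Unique Games Theorem [10] states that for each $\delta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

We always choose a left vertex $u$ with probability proportional to its degree, and we choose its neighbors $v$ uniformly. Thus $(u,v)$ is a uniform edge. For $y\in\{0,1\}^R$, let $y^{uv}$ be the vector whose coordinate $\pi_{uv}(a)$ equals $y_a$.

The next lemma collects the known tools that we need. Its decoding argument is that of Khot, Kindler, Mossel and O'Donnell [8].

**Lemma 2** *Fix a pair of nonconstant random bits whose correlation coefficient lies in $[-\sigma,\sigma]$, where $0<\sigma\le1/2$. Let $(X,Y)$ consist of $R$ independent copies of this pair. For every $\eta\in(0,1)$ there is a $\delta>0$, independent of $R$, with the following property.*

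*Take a unique game of value at most $\delta$ and any functions $\kappa_v:\{0,1\}^R\to[0,1]$. Put $g_u(y)=\mathbf E_v\,\kappa_v(y^{uv})$. Then, with probability at least $1-\eta$ over $u$,*

$$\mathbf E[\varphi(X)g_u(Y)]\ge\big(\mathbf E\varphi(X)\cdot\mathbf Eg_u(Y)\big)^{1/(1-\sigma)}-\eta\quad\text{for all }\varphi:\{0,1\}^R\to[0,1]. \tag{4}$$

**Proof**

The *influence* of a coordinate on a function $g$ is the expected variance of $g(Y)$ given the other coordinates. Let $\Gamma(a,b)$ be the probability that two standard normal variables of correlation $-\sigma$ lie in their upper tails of measure $a$ and $b$, respectively.

By Mossel [9, Theorem 1.14 and Proposition 1.15], there is a $\tau>0$, independent of $R$, such that

$$\mathbf E[\varphi(X)g(Y)]\ge\Gamma(\mathbf E\varphi,\mathbf Eg)-\eta/2$$

whenever $\varphi,g$ take values in $[0,1]$ and all influences on $g$ are at most $\tau$. Borell's reverse hypercontractive inequality [2], with both exponents equal to $1-\sigma$, gives $\Gamma(a,b)\ge(ab)^{1/(1-\sigma)}$.

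Put $\gamma=\eta/2$. Let $N$ be the averaging operator that resamples each coordinate of $Y$ with probability $\gamma$. Expansion in the orthonormal product bases gives, for $[0,1]$-valued functions,

$$\big|\mathbf E[\varphi(X)(g-Ng)(Y)]\big|\le\max_{d\ge0}\sigma^d\big(1-(1-\gamma)^d\big)\le\gamma .$$

It also shows that the influences on $Ng$ sum to at most $\max_dd(1-\gamma)^{2d}\le1/\gamma$.

So if (4) fails at $u$, some coordinate $a$ has influence above $\tau$ on $Ng_u$. Set $L(u)=a$. Influence is convex in the function and is at most $1$. Hence, for at least a fraction $\tau/2$ of the neighbors $v$, the coordinate $\pi_{uv}(a)$ has influence at least $\tau/2$ on $N\kappa_v$. Each $v$ has at most $2/(\gamma\tau)$ coordinates with that much influence. Let $L(v)$ be a random one of them, and choose all undefined labels arbitrarily.

If (4) fails with probability above $\eta$, this labeling satisfies an expected fraction at least $\eta\gamma\tau^2/4$ of the edges. Any smaller $\delta$ therefore works. ■

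**Theorem 2** *There is a constant $A$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate the shifted $k$-level UFLP within*

$$\frac12+\frac{\ln k+4\ln\ln k+A}{4k}.$$

**Proof**

Put $m=\lceil k\ln^4k\rceil$ and $q=\lceil\ln m+20\rceil/k$. Take a pair of bits with means $1/m$ and $1/k$, the first never exceeding the second. Their squared correlation is $(k-1)/(m-1)\le k/m$. We may thus apply Lemma 2 with $\sigma=1/\ln^2k$ and $\eta=k^{-5}$. Take $\delta\le k^{-2}$ as in that lemma.

Given a unique game, we construct an instance of (1). Level $h$ has a facility $(h,v,y)$ for each right vertex $v$ and each $y\in\{0,1\}^R$. Its cost is $\frac1k\operatorname{Prob}(v)\operatorname{Prob}(Y=y)$, so the total cost is $1$. The clauses are the outcomes of the following experiment.

1. Choose $u$. Place each element of $[R]$ independently and uniformly in one of $m$ parts. Let $X^1,\dots,X^m$ be the incidence vectors of the parts.
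2. Independently for each $a\in[m]$ and $h\in[k]$, choose a neighbor $v$ of $u$, and choose a vector $y$ from the law of $Y$ given $X=X^a$. Make $(h,v,y^{uv})$ the facility of path $p_a$ on level $h$.

The clause $\{p_1,\dots,p_m\}$ has weight $1-q$ times the probability of the outcome. For fixed $k$ the instance has polynomial size.

Case 1. The game has value at least $1-\delta$. Take an optimal labeling $L$, and open $(h,v,y)$ exactly when $y_{L(v)}=1$. The open facilities cost $1/k$. Let $a$ be the part containing $L(u)$. The path $p_a$ is open if its $k$ edges of the game are satisfied, which happens with probability at least $1-k\delta$. Hence the optimum is at least $2-q-2/k$.

Case 2. The game has value at most $\delta$. Fix any $S$, and let $\kappa_v(y)$ be the fraction of levels $h$ with $(h,v,y)\notin S$. Put $b_u=\mathbf Eg_u(Y)$, and let $s_u$ be the probability, given $u$, that the clause is satisfied. Then

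$$\operatorname{Val}(S)=\mathbf E_u\big[(1-q)s_u+b_u\big].$$

Fix a vertex $u$ satisfying (4). We show that

$$(1-q)s_u+b_u\le1+1/k. \tag{5}$$

This is immediate if $b_u\le q$, so assume $b_u>q$. Let $\psi(x)=\mathbf E[g_u(Y)\mid X=x]$. Given $u$ and $X^a$, the $k$ facilities of $p_a$ are independent, and their probabilities of being closed have average $\psi(X^a)$. Thus $p_a$ is open with conditional probability at most $e^{-k\psi(X^a)}$.

We claim that the event $\psi(X)\le b_u(1-9/\ln k)$ has probability less than $k^{-3}$. Otherwise, some $[0,1]$-valued function $\varphi$ of mean $k^{-3}$ is supported on this event, and

$$\mathbf E[\varphi(X)g_u(Y)]\le k^{-3}b_u(1-9/\ln k).$$

On the other hand, $k^{-3}b_u\ge k^{-4}$ and $1/(1-\sigma)\le1+2\sigma$. So (4) bounds the same expectation from below by

$$k^{-3}b_u\,k^{-8\sigma}-k^{-5}\ge k^{-3}b_u\big(1-8/\ln k-1/k\big).$$

This contradiction proves the claim. Summing over the $m$ paths gives

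$$s_u\le mk^{-3}+m\exp\big(-kb_u(1-9/\ln k)\big).$$

For large $k$ we have $\ln m+20\le2\ln k$, so $kq(1-9/\ln k)\ge\ln m+2$. Hence $s_u\le mk^{-3}+e^{-2}\le1/2$, which proves (5) when $b_u\le1/2$. When $b_u>1/2$, the same bound gives $s_u\le1/k$ for large $k$, and (5) holds again.

The vertices violating (4) contribute at most $2\eta$. Thus $\operatorname{Val}(S)\le1+2/k$.

The ratio between the two cases is

$$\frac{1+2/k}{2-q-2/k}=\frac12+\frac q4+O(1/k),$$

and $kq=\ln k+4\ln\ln k+O(1)$. ■

## 5 An optimal algorithm for each number of levels

We use the following theorem of Raghavendra [12]. For every finite set $\Lambda$ of predicates over a finite alphabet, there is a number $\gamma(\Lambda)$ such that, for each $\varepsilon>0$, rounding a semidefinite program approximates weighted MAX CSP$(\Lambda)$ within $\gamma(\Lambda)-\varepsilon$, while the ratio $\gamma(\Lambda)+\varepsilon$ is Unique Games hard.

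The theorem does not apply directly to (1), because clauses have unbounded size. We shorten them by replacing large sunflowers with their cores, a device familiar from Razborov's work on monotone circuits [13].

Let $\Lambda_r$ consist of the following predicates over the alphabet $\{0,1\}^k$:

- for each $h$, the predicate stating that coordinate $h$ of a variable is $0$;
- all disjunctions of between $1$ and $r$ terms, where a term names one variable for each $h$ in some subset of $[k]$ and requires coordinate $h$ of that variable to be $1$.

Define $\rho_k=\inf_r\gamma(\Lambda_r)$.

### The Algorithm

Fix $\eta\in(0,1)$, choose an integer $d$ with $(1-\eta^k)^d\le\eta$, and let $r=(dk)^k$. For each clause $H$, grow a tree of subsets of $F$ from the root $\emptyset$, treating a node $Q$ as follows.

- If $Q\in H$, then $Q$ is a leaf.
- Otherwise, choose a maximal pairwise disjoint subfamily of $\{p\setminus Q:Q\subseteq p\in H\}$. If it has at least $d$ members, then $Q$ is a leaf. If it has fewer, the children of $Q$ are the sets $Q\cup\{i\}$ with $i$ in its union.

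The tree has depth at most $k$ and at most $r$ leaves. Replace $H$ by the condition that $S$ contains a leaf. This gives an instance of MAX CSP$(\Lambda_r)$ in which each facility of level $h$ is coordinate $h$ of its own variable. Find a solution $S$ with guarantee $\gamma(\Lambda_r)-\eta$. Finally, add each facility to $S$ independently with probability $\eta$.

**Theorem 3** *For every fixed $k\ge1$ and $\varepsilon>0$, the shifted $k$-level UFLP has an algorithm with guarantee $\rho_k-\varepsilon$. It has none with guarantee $\rho_k+\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof**

By maximality, a path of $H$ containing an inner node also contains one of its children. So every path of $H$ contains a leaf, and the replacement does not decrease the optimum.

Suppose that $S$ contains a leaf $Q$. Either $Q\in H$, or $Q$ has $d$ disjoint completions to paths of $H$. In both cases $H$ is satisfied after the last step with probability at least $1-\eta$. Each closed facility stays closed with probability $1-\eta$. The guarantee is thus at least $(1-\eta)(\rho_k-\eta)\ge\rho_k-2\eta$.

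Conversely, every instance of MAX CSP$(\Lambda_r)$ can be written in the form (1). Make coordinate $h$ of each variable a facility on level $h$. Its cost is the total weight of the predicates asking for it to be $0$. Add a free facility to each level, and use these facilities to complete terms to paths. They may be assumed open, and then the two objectives agree. Now apply [12] and [10] with an $r$ such that $\gamma(\Lambda_r)<\rho_k+\varepsilon$. ■

## 6 An approximation algorithm for network instances

Independent rounding may break a long chain at any of its facilities. In a shared network we can do better by closing together the facilities that lie behind a common small cut. In this section, paths follow links and may cover any interval of levels. Disjoint paths have no facility in common.

Let $k$ be large and put

$$s=\left\lceil\sqrt{\ln k/\ln\ln k}\,\right\rceil,\quad \ell=\lceil k^{1/s}\rceil,\quad m=s^{s+1},\quad q_0=\frac1{6\ell^3m^2},\quad q=\frac{q_0}{s+1}.$$

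Then $\ln(m/q)=O(\sqrt{\ln k\ln\ln k})$. In particular, $q\ge4/k$.

**Lemma 3** *In any network with $k$ levels, one can sample in polynomial time a set $K$ of facilities with the following properties.*

1. *Each facility belongs to $K$ with probability at least $q$.*
2. *For every $T\subseteq F_1$ in which $m$ disjoint routes start, some route starting in $T$ avoids $K$ with probability at least $1-1/k$.*

**Proof**

Put all facilities that cannot reach level $k$ in $K$, and remove them from the network. For a subset $A$ of one level, let $r(A)$ be the maximum number of disjoint paths from $A$ to level $k$. This is the rank function of a matroid on that level (a gammoid), and it can be computed by maximum flow.

For $j=0,\dots,s$, divide the levels into consecutive *$j$-blocks* of $\ell^j$ levels, the last of which may be shorter. There is only one $s$-block. Let $A_j(v)$ be the set of facilities reachable from $v$ on the last level of the $j$-block of $v$.

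The *type* of $v$ is the largest $j\le s$ with $r(A_j(v))\le s^j$. It exists because $A_0(v)=\{v\}$. Two facilities of type $j$ belong to the same *class* if they lie in the same $j$-block and their sets $A_j$ have the same closure in the matroid. We need three facts.

(a) A class of type $j$ meets at most $s^j$ members of any family of disjoint paths ending on level $k$. Indeed, on the last level of the block, the paths that meet the class form an independent subset of a flat of rank at most $s^j$.

(b) Within one $j$-block, a path meets at most $s^j$ classes of type $j$. Indeed, $A_j(v)$ shrinks along the path. The flats of these classes therefore form a chain, with distinct ranks between $1$ and $s^j$.

(c) If $v$ has type $j<s$, then $r(A_{j+1}(v))>s^{j+1}$, by the definition of type.

Choose $j\in\{0,\dots,s\}$ uniformly. Mark each class of type $j$ independently with probability $q_0$, and put the marked classes in $K$. Property 1 is immediate. To prove property 2, fix $j$ and $T$, and put $n=2\ell m^2$.

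Case 1. $j=s$. By (b), the $m$ disjoint routes meet at most $n$ classes of type $s$. By (a), they can all meet $K$ only if at least $s$ of these classes are marked. This has probability at most $(nq_0)^s\le\ell^{-2s}\le1/k$.

Case 2. $j<s$. Put $M=s^{j+1}$. We pass through the $(j+1)$-blocks in increasing order, keeping a family of $M$ disjoint paths to level $k$. Some of these paths are *live*. We maintain the invariant that each live path has a facility on the last processed level which can be reached from $T$ without meeting $K$. Initially the family consists of $M$ disjoint routes from $T$, all live.

Let $B$ be the next block. If no live path has a facility of type $j$ in $B$, nothing changes. Otherwise call $B$ *active*, and choose such a facility $v$ on a live path. By (c), $A_{j+1}(v)$ has an independent subset $A$ of size $M$. For each element of $A$, choose a path across $B$ that follows the live path up to $v$ and then continues to that element. These connecting paths may overlap.

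Now examine the classes of type $j$ in $B$ that meet a connecting path or a live path. By (b), there are at most $2M\ell s^j\le n$ of them.

- If none is marked, replace the family by $M$ disjoint paths from $A$ to level $k$, all live.
- Otherwise keep the family. The paths that meet a marked examined class cease to be live. By (a), each such class removes at most $s^j$ live paths.

The invariant is preserved in both cases. So a path that is live at the end yields a route from $T$ avoiding $K$.

Suppose that no live path remains. Consider the active blocks after the last replacement, or all active blocks if there was no replacement. Each contains a marked examined class, and together they contain at least $M/s^j=s$ such classes. Hence, for some $t\le k$, the active blocks numbered $t,\dots,t+s-1$, as far as they exist, contain at least $s$ marked examined classes.

Each class lies in a single block, and the classes examined in a block are selected before any mark of that block is revealed. For fixed $t$, the count above is therefore dominated by a binomial variable with parameters $sn$ and $q_0$. The probability of failure is at most

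$$k\binom{sn}{s}q_0^s\le k(enq_0)^s\le k\,\ell^{-2s}\le1/k. \qquad ■$$

### The Algorithm

Solve (2). Call a facility *light* if $y_i\le1/(2m)$. Form an auxiliary network by replacing every other facility with $2m$ copies, which inherit its links. Sample $K$ in this network by Lemma 3. Let $S$ consist of all facilities except the light ones in $K$. Return the best of $S$, $F$ and $\emptyset$.

**Theorem 4** *For all sufficiently large $k$, the algorithm has guarantee $\frac12+\exp(-O(\sqrt{\ln k\ln\ln k}))$ on network instances.*

**Proof**

We have $\operatorname{Val}(F)=\sum_lw_l$ and $\operatorname{Val}(\emptyset)=\sum_if_i$. Scale the instance so that the larger of these is $1$. Then $C_{LP}\le2$. Put $\zeta=q/(8m)$.

Case 1. $C_{LP}\le2-\zeta$. The better of $F$ and $\emptyset$ achieves a ratio of at least $1/(2-\zeta)\ge\frac12+\frac\zeta4$.

Case 2. $C_{LP}>2-\zeta$. Both sums in the objective of (2) exceed $1-\zeta$. Hence the clauses with $t_l\ge1/2$ have total weight at least

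$$\sum_lw_l(2t_l-1)\ge1-2\zeta,$$

and the light facilities have total cost at least

$$\sum_if_i(1-2my_i)=2m\sum_if_i(1-y_i)-(2m-1)\sum_if_i\ge1-2m\zeta .$$

Take a clause with $t_l\ge1/2$ and starting set $T$. Multiply its variables $x_{lp}$ by $2m$ and spread the resulting flow evenly over the copies. This gives a flow of value at least $m$ with load at most $1$ on every facility of the auxiliary network. By integrality of maximum flows, that network has $m$ disjoint routes starting in the set corresponding to $T$.

A route avoiding $K$ projects to a route contained in $S$. By Lemma 3,

$$\mathbf E\operatorname{Val}(S)\ge(1-2\zeta)(1-1/k)+q(1-2m\zeta)\ge1+q/4 .$$

The ratio is at least $\frac12+\frac q8$. In both cases it is at least $\frac12+\frac q{32m}$. ■

## 7 An upper bound for network instances

We compose a vertex cover gadget with itself. Recursive composition of covering gadgets was used by Halperin and Krauthgamer [6] for Steiner problems. Here the composition has to control costs as a fraction of the total cost of all facilities.

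**Theorem 5** *There is a constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate the shifted $k$-level UFLP on network instances within $\frac12+\exp(-c\sqrt{\ln k})$.*

**Proof**

Put $J=\lfloor\sqrt{\log_2k}\rfloor$, $\ell=2^J$ and $a=(2/\ell)^{1/4}$. Take a pair of bits that is uniform on $\{(0,1),(1,0),(1,1)\}$. Its correlation is $-1/2$. Apply Lemma 2 with $\sigma=1/2$ and $\eta=1/(2\ell)$.

Given a unique game, call the pairs $(v,y)$ *nodes*, where $v$ is a right vertex and $y\in\{0,1\}^R$. Choose $u$, two independent neighbors $v,v'$, and $(X,Y)$. The nodes $z=(v,X^{uv})$ and $z'=(v',Y^{uv'})$ have the same distribution $\nu$.

If a labeling $L$ has value at least $1-\delta$, then the set $B=\{(v,y):y_{L(v)}=1\}$ satisfies

$$\nu(B)=2/3,\qquad\operatorname{Prob}(z\notin B,\ z'\notin B)\le2\delta. \tag{6}$$

If the game has value at most $\delta$, use (4) with $\varphi=g_u$, followed by Jensen's inequality. Every function $\kappa$ from the nodes to $[0,1]$ then satisfies

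$$\mathbf E[\kappa(z)\kappa(z')]\ge\mathbf E_u(\mathbf Eg_u)^4-2\eta\ge(\mathbf E\kappa(z))^4-1/\ell. \tag{7}$$

For $j=0,\dots,J$ we construct a network $N_j$ with $\ell^j$ levels, a probability distribution $\mu_j$ on its facilities, and a random subset $T_j$ of its first level. The network $N_0$ is a single facility, and $T_0$ consists of this facility.

To construct $N_{j+1}$, form a *cell* from disjoint copies of $N_j$, one for each node. A random *port* of the cell is obtained by drawing $(z,z')$, drawing $T_j$ independently in copy $z$ and in copy $z'$, and taking the union of the two sets.

Arrange cells in a rooted tree with $\ell$ generations. The root occupies the last $\ell^j$ levels. Each cell outside the last generation has one child for each possible port. The child occupies the preceding $\ell^j$ levels, and every facility on its last level is linked to every facility of that port.

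Descend from the root by choosing a random port in each cell. This gives cells $C_1,\dots,C_\ell$ and ports $P_1,\dots,P_\ell$. Set $T_{j+1}=P_\ell$. To sample from $\mu_{j+1}$, make such a descent, choose $h\in[\ell]$ uniformly and a node $z$ from $\nu$, and sample from $\mu_j$ in copy $z$ of $C_h$. For fixed $k$, all these networks and distributions have polynomial size.

Let $\omega_j(S)$ be the probability that some route of $N_j$ starts in $T_j$ and lies in $S$.

Case 1. The game has value at least $1-\delta$. Let $S_0$ be the single facility of $N_0$. Obtain $S_{j+1}$ by taking $S_j$ in the copies indexed by $B$, in every cell. By (6) and a union bound over the descent,

$$\mu_j(S_j)=(2/3)^j,\qquad1-\omega_{j+1}(S_{j+1})\le\ell\big(1-\omega_j(S_j)+2\delta\big).$$

We take $\delta$ small enough that $\omega_J(S_J)\ge1-(2/3)^J$.

Case 2. The game has value at most $\delta$. We prove by induction that

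$$\omega_j(S)\le\mu_j(S)+ja\quad\text{for all }S. \tag{8}$$

This is clear for $j=0$. Fix a set $S$ of open facilities in $N_{j+1}$. Let $Z_h$ indicate that an open path leads from $P_h$ to the last level of $N_{j+1}$, and put $Z_0=1$. Let $\kappa_h(z)$ be the probability that no open path leads from $T_j$, drawn in copy $z$ of $C_h$, to the last level of that copy. Let $\xi_h$ be the mean of $\kappa_h$ under $\nu$.

The first $h-1$ ports determine $Z_{h-1}$ and $\kappa_h$. Moreover, $Z_h=1$ exactly when $Z_{h-1}=1$ and an open path crosses $C_h$ from $P_h$. By (7),

$$\mathbf E[Z_{h-1}-Z_h]\ge\mathbf E\big[(Z_{h-1}\xi_h)^4\big]-1/\ell .$$

The left sides sum to at most $1$. Averaging over $h$ and applying Jensen's inequality gives $\frac1\ell\sum_h\mathbf E[Z_{h-1}\xi_h]\le a$. The induction hypothesis, applied in each copy, now yields

$$\mu_{j+1}(S)+ja\ge\frac1\ell\sum_h\mathbf E[1-\xi_h]\ge\frac1\ell\sum_h\mathbf E[Z_{h-1}(1-\xi_h)]\ge\mathbf EZ_\ell-a.$$

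Since $\mathbf EZ_\ell=\omega_{j+1}(S)$, this proves (8).

Finally, use $\mu_J$ as the facility costs. For each possible value $T$ of $T_J$, create the clause of routes starting in $T$, with weight $\operatorname{Prob}(T_J=T)$. Since $\ell^J\le k$, we can reach exactly $k$ levels by appending a chain of free facilities, linked from the whole last level. With the chain open,

$$\operatorname{Val}(S)=\omega_J(S)+1-\mu_J(S).$$

The optimum is at least $2-2(2/3)^J$ in Case 1 and at most $1+J\,2^{(1-J)/4}$ in Case 2. The ratio of these bounds is $\frac12+2^{-\Omega(J)}$. ■

### Remark

Theorem 5 also covers the model in which a client's profit is its demand times the positive part of revenue minus metric path length. Give length $1$ to the links and to the connections from a client to its set $T$. Give length $2$ to all other pairs, and take revenue $k+1$. We do not know whether Theorem 4 extends to all instances of that model.
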